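# The Minimax Level Gap for Step and Smooth Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery of the labels of an $M$-level step function that is observed at $n$ points through a uniformly continuous contaminant and noise. Let $w$ be the modulus of continuity of the contaminant at the connectivity radius of the sample. Vinas and Amini showed that, without noise, a level gap above $2Mw$ suffices. We show that the noiseless threshold is exactly $2(M-1)w$. With Gaussian noise of variance $\sigma^2$ and failure probability $\delta$, the minimax gap has order
$$Mw+\min\bigl\{nw,\ (M^2w\sigma^2\log(1/\delta))^{1/3}\bigr\}+\sigma\sqrt{\log(n/\delta)}.$$
An $O(n^2)$ algorithm attains both bounds on every point cloud and for every placement of the labels. When $M$ and $1/\delta$ grow subpolynomially in $n$, we determine the minimax gap up to a factor $1+o(1)$, again with a polynomial-time algorithm.

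## 1 Introduction

Nonparametric regression recovers one function from noisy samples. A decomposition problem asks for two functions when only their sum is sampled, so each must be separated from the other as well as from the noise. In the step and smooth decomposition of Vinas and Amini (2025), the observations are
$$y_i=f^*(x_i)+\mu^*_{z_i^*}+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
Here $f^*$ is a uniformly continuous function on a metric space, $\mu^*\in\mathbb R^M$ is a vector of unknown levels, and $z^*\in[M]^n$ is the vector of labels to be recovered.

This paper determines how far apart the levels must be for exact recovery. The labels are arbitrary: a class may be a single point, or it may consist of pieces far from one another. The total oscillation of $f^*$ may be much larger than the gaps between levels.

Drift and noise each impose a threshold on the gap. They also interact, and the resulting third threshold can be much larger than the other two.

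### 1.1 Applications

In magnetic resonance imaging, tissue intensities are multiplied by a slowly varying bias field (Vovk et al., 2007). Taking logarithms leads to (1), with tissue types as labels. Steps with a smooth disturbance also arise in copy number data and ion channel recordings (Pein, 2021). These measurements are noisy, and one often needs to know whether two distant regions share a level.

### 1.2 Prior Work

The closest result is Theorem 1 of Vinas and Amini (2025); our comparisons and numbering refer to the 2023 arXiv version. It states that, when $\varepsilon=0$ and the level gap exceeds $2Mw$, every global least squares fit of (1) has the correct labels. That fit is a combinatorial optimization. Their practical algorithm, AltMin, has a separate one-step guarantee on the mean squared error for $f^*$, under spectral conditions. Earlier, Kim and Tagare (2014) treated the multiplicative model with known level ratios. Pein (2021) gives a method for locating the jumps of a step and smooth signal on a line, without grouping segments into classes. We know of no earlier minimax result for the labels in (1).

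When $f^*=0$, the model is a Gaussian mixture. Its exact recovery threshold in dimension one is $\sigma\sqrt{8\log n}$, for two symmetric components (Ndaoud, 2022) and for slowly many balanced ones (Chen and Yang, 2021).

Three ideas below are borrowed. Sequential decoding from neighboring differences is standard in phase unwrapping, where the levels form a known lattice (Itoh, 1982; Fanuel and Tyagi, 2020). Jumping along a path to the last occurrence of a label comes from the proof of Vinas and Amini. Triangular weights matched to a two-point lower bound are classical in minimax linear estimation (Sacks and Ylvisaker, 1978; Donoho, 1994).

## 2 Identifiability Theory

Let $(\mathcal X,d)$ be a metric space and $\omega$ a nondecreasing modulus of continuity. Set
$$\mathcal F_\omega=\{f:\mathcal X\to\mathbb R:\ |f(x)-f(x')|\le\omega(d(x,x'))\text{ for all }x,x'\}.$$

**Definition 1 (Connectivity).** For a point cloud $X=\{x_i\}_{i=1}^n$, let $\rho_{\min}$ be the least $\rho$ such that joining all pairs at distance at most $\rho$ gives a connected graph. Write $w=\omega(\rho_{\min})$.

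We assume $w>0$, since otherwise $f^*$ is constant on $X$. Throughout, $f^*\in\mathcal F_\omega$, $M\ge2$, and every label in $[M]$ occurs, as in the proof of Vinas and Amini. The *level gap* is $\gamma=\min_{k\ne\ell}|\mu_k^*-\mu_\ell^*|$. *Exact recovery* means recovery of $z^*$ up to a permutation of $[M]$. For $\delta\in(0,1/4]$, put
$$L=\log(1/\delta),\qquad R=\bigl(M^2w\sigma^2\log(16/\delta)\bigr)^{1/3}.$$
The letters $c,C$ denote positive universal constants.

Our main guarantee concerns the Sweep algorithm of Section 3, which is given $M,w,\sigma$ and $\delta$.

**Theorem 1 (Cluster recovery).** *Let the $\varepsilon_i$ in (1) be independent, with $\mathbb Ee^{\lambda\varepsilon_i}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. If*
$$\gamma>2(M-1)w+24\min\{R,nw\}+17\sigma\sqrt{\log(4n/\delta)}, \tag{2}$$
*then Sweep achieves exact recovery with probability at least $1-\delta$. It uses $O(n^2)$ arithmetic operations and distance evaluations.*

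For $\sigma=0$, the condition is $\gamma>2(M-1)w$ and recovery is certain. That case of the proof uses only the triangle inequality, so it also holds for outputs in any normed space.

**Definition 2 (Minimax gap).** Let the noise be i.i.d. $N(0,\sigma^2)$. Call $\gamma_0>0$ *sufficient* if, for every $n$-point cloud and modulus with $\omega(\rho_{\min})=w$, some estimator achieves exact recovery with probability at least $1-\delta$ for all $(f^*,\mu^*,z^*)$ with $\gamma\ge\gamma_0$. The minimax gap $\gamma^*=\gamma^*(n,M,w,\sigma,\delta)$ is the infimum of the sufficient values.

**Proposition 1 (Necessary gap).** *If $n\ge2M$, then*
$$\gamma^*\ge2(M-1)w\qquad\text{and}\qquad\gamma^*\ge c\Bigl(\min\{R,nw\}+\sigma\sqrt{\log(n/\delta)}\Bigr).$$
*Both bounds already hold for Lipschitz contaminants on the grid $x_i=i/n$.*

**Corollary 1.** *Uniformly over all parameters with $n\ge2M$,*
$$\gamma^*\asymp Mw+\min\{R,nw\}+\sigma\sqrt{\log(n/\delta)}.$$
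*If $\sigma=0$, then $\gamma^*=2(M-1)w$.*

For comparison, one can apply the theorem of Vinas and Amini to noisy data by absorbing the noise into $f^*$ along a spanning tree. This requires a gap of order $M(w+\sigma\sqrt{\log(n/\delta)})$. Take $\sigma=1$, $w=1/M$, $n=M^2$ and $\delta=1/4$. That argument requires order $M\sqrt{\log M}$, whereas $\gamma^*\asymp M^{1/3}$. The drift alone would require order $1$, and the noise alone order $\sqrt{\log M}$.

Even the noiseless improvement needs an estimator other than least squares.

**Example 1.** Let $x_i=i$ for $i\le M+1$, and let $\omega(t)=wt$. The triples
$$\begin{aligned}f^*(x)&=-wx,&\mu_k^*&=2Mwk,&z^*&=(1,2,\dots,M,2),\\ f(x)&=wx,&\mu_k&=2(M-1)wk,&z&=(1,2,\dots,M,1)\end{aligned}$$
produce the same noiseless data. Thus least squares has a wrong minimizer at $\gamma=2Mw$, while Theorem 1 applies.

We next identify the leading constant. Define
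$$\psi(t)=\sum_{j\ge1}(t-2j+1)_+^2 .$$
This function increases continuously from $0$ to $\infty$ on $[1,\infty)$. Define $H\ge1$ and $\Gamma$ by
$$\psi(H)=\frac{4\sigma^2L}{Mw^2},\qquad\Gamma=2MwH. \tag{3}$$
Since $x\mapsto(t-x)_+^2$ is convex and nonincreasing, comparison with integrals gives $(t-1)^3\le6\psi(t)\le t^3$ for $t\ge1$. Hence
$$(192M^2w\sigma^2L)^{1/3}\le\Gamma\le2Mw+(192M^2w\sigma^2L)^{1/3}. \tag{4}$$

**Theorem 2 (Sharp threshold).** *Let $n\to\infty$, with $M$, $w$, $\sigma>0$ and $\delta$ depending on $n$. Suppose that $\delta\to0$ and $\log(M/\delta)=o(\log n)$. Suppose also that either $M\to\infty$ or $w=o(\sigma\sqrt{\log n})$. Then*
$$\gamma^*=(1+o(1))\,\Theta,\qquad\Theta=\max\bigl\{\Gamma,\ \sigma\sqrt{8\log n}\bigr\}.$$
*For each fixed $\eta>0$ and all large $n$, a polynomial-time algorithm achieves exact recovery with probability at least $1-\delta$ whenever $\gamma\ge(1+\eta)\Theta$.*

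The term $\sigma\sqrt{8\log n}$ prevents mistakes at individual points. The term $\Gamma$ prevents errors in the level estimates from accumulating along a chain of classes until two distant regions are matched wrongly.

## 3 Methods and Optimization

Take a minimum spanning tree $T$ of $X$. Its edges have length at most $\rho_{\min}$. Root it, and number the vertices so that the parent $p(t)$ of each $t\ge2$ satisfies $p(t)<t$. With $f_t=f^*(x_t)$, we have
$$|f_t-f_{p(t)}|\le w.$$
We drop the stars from now on. Moving a constant from $f$ to $\mu$, we may assume $f_1=0$.

Number the classes in order of first appearance, and let $s_k$ be the first vertex of class $k$. The *class tree* $\mathcal T$ on $[M]$ joins each $k\ge2$ to $z_{p(s_k)}$. Its graph distance is $d_{\mathcal T}$.

The algorithm uses estimates $\widehat\Delta_{k\ell}$ of the differences $\Delta_{k\ell}=\mu_k-\mu_\ell$. These must be *causal*: $\widehat\Delta_{k\ell}$ may use only the observations and labels of vertices up to $\max(s_k,s_\ell)$. The algorithm computes the estimates and the class tree from the labels assigned so far.

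**Sweep Algorithm.** Fix a tolerance $r$ and give vertex 1 the label 1. For $t=2,\dots,n$:

1. Let $\ell$ be the label of $p(t)$. The *candidates* are the labels $k$ already in use with $d_{\mathcal T}(k,\ell)\le M-2$.
2. If a candidate $k$ satisfies $|y_t-y_{p(t)}+\widehat\Delta_{\ell k}|\le r$, give $t$ the smallest such label.
3. Otherwise give $t$ the smallest element of $[M]$ that is not a candidate. If there is none, report failure.

A class at distance $M-1$ is never tested and is identified by elimination. This is what lowers $2M$ to $2(M-1)$.

For Theorem 1 we take $\widehat\Delta_{k\ell}=u_k-u_\ell$, using the following level estimates.

**Chained levels.** Put $u_1=0$, and $u_k=u_{z_{p(s_k)}}+y_{s_k}-y_{p(s_k)}$ for $k\ge2$.

**Matched levels.** Fix an integer $h\ge1$. A vertex is *early* if it is among the first $h$ vertices of its class, and *late* otherwise. Take the early vertices $i$ in increasing order. The *reference* $a(i)$ is the nearest late ancestor of $i$ that is not yet a reference. If there is none, put $a(i)=0$. Define
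$$v_i=y_i-y_{a(i)}+\bar v_{z_{a(i)}},\qquad\bar v_k=\frac1h\sum_{i\text{ early},\ z_i=k}v_i,\qquad u_k=v_{s_k}. \tag{5}$$
Every quantity with index 0 is zero. The mean $\bar v_k$ is needed only if class $k$ has a late vertex, and all its early vertices precede that vertex. So the recursion is well defined and causal.

**Tuning.** Use chained levels if $R\le Mw$. Use matched levels with $h=\lceil R/(Mw)\rceil$ if $Mw<R\le nw$. Use $u_k=y_{s_k}$ if $R>nw$. In all cases set
$$r=(M-1)w+12\min\{R,nw\}+6\bar\varepsilon,\qquad\bar\varepsilon=\sigma\sqrt{2\log(4n/\delta)}. \tag{6}$$

### 3.1 One-step Analysis

All quantities in the next two statements are computed from the true labels. In particular, the estimates are fixed linear functions of the data.

**Lemma 1.** *Let $\gamma>2r$, and suppose vertices $1,\dots,t-1$ are labeled correctly. Put $\ell=z_{p(t)}$. If every candidate $k$ satisfies*
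$$w+|\varepsilon_t-\varepsilon_{p(t)}|+|\widehat\Delta_{\ell k}-\Delta_{\ell k}|\le r, \tag{7}$$
*then Sweep labels $t$ correctly.*

**Proposition 2 (Level recovery).** *For each of the two constructions there are deterministic numbers $b_k$ and linear forms $Z_k$ in the noise with the following properties. The coefficients of $Z_k$ are determined by the labels up to $s_k$, and $x>0$ is arbitrary.*

*(a) For chained levels, $u_k=\mu_k-\mu_1+b_k+Z_k$, where*
$$|b_k-b_\ell|\le w\,d_{\mathcal T}(k,\ell),\qquad\operatorname{Var}(Z_k-Z_\ell)\le2\sigma^2d_{\mathcal T}(k,\ell),$$
$$\mathbb P\Bigl(\max_k|Z_k|>2\sigma\sqrt{2Mx}\Bigr)\le8e^{-x}.$$

*(b) For matched levels, $u_k=\mu_k+b_k+Z_k+\varepsilon_{s_k}-\varepsilon_{a(s_k)}$, where*
$$|b_k|\le2Mhw,\qquad\mathbb P\Bigl(\max_k|Z_k|>2\sigma\sqrt{Mx/h}\Bigr)\le4e^{-x}.$$

Balancing $Mhw$ against $\sigma\sqrt{Mx/h}$ produces $R$. The bounds on $\max_k|Z_k|$ contain no factor $\sqrt{\log M}$, which is essential for matching Proposition 1.

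## 4 Conclusion

We have determined the minimax level gap exactly without noise, up to universal constants with Gaussian noise, and to first order in the range of Theorem 2. All upper bounds are attained in polynomial time.

Along sequences with $\delta\to0$ and $\log(M/\delta)=o(\log n)$, the leading constant remains open only for bounded $M$ with $w\asymp\sigma\sqrt{\log n}$. Indeed, for bounded $M$ and $w\gg\sigma\sqrt{\log n}$, Theorem 1 and Proposition 1 give $\gamma^*\sim2(M-1)w$. Our lower bounds are worst case, so particular geometries or label patterns may allow smaller gaps. We have not addressed adaptation to unknown $w$ and $\sigma$.

## A Identifiability Proofs

Lemma 1 and Proposition 2 are proved in Appendix B.

### A.1 Proof of Theorem 1

Condition (2) gives $\gamma>2r$, because $12\sqrt2<17$. With probability at least $1-\delta/2$, every $|\varepsilon_i|$ is at most $\bar\varepsilon$. Put $x=\log(16/\delta)$. The relevant bound on $\max_k|Z_k|$ in Proposition 2 fails with probability at most $\delta/2$. On the intersection of the two good events, we bound the left side of (7).

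- If $R\le Mw$, then $\sigma\sqrt{Mx}=R\sqrt{R/(Mw)}\le R$. Candidates satisfy $d_{\mathcal T}(k,\ell)\le M-2$, so the left side is at most $(M-1)w+4\sqrt2R+2\bar\varepsilon$.
- If $Mw<R\le nw$, then $R/(Mw)\le h\le2R/(Mw)$. Hence $|b_k|\le4R$ and $|Z_k|\le2R$, and the left side is at most $w+12R+6\bar\varepsilon$.
- If $R>nw$, we use $|f_{s_k}-f_{s_\ell}|\le nw$. The left side is at most $w+nw+4\bar\varepsilon$.

Thus (7) holds at every vertex. Lemma 1 and induction give exact recovery.

Prim's algorithm finds $T$ in $O(n^2)$ operations. Each vertex then requires one traversal of the class tree, at most one search through its ancestors, and at most one class average. This costs $O(n)$ per vertex. ∎

### A.2 Proof of Proposition 1

Take $x_i=i/n$ and $\omega(t)=nwt$. A sequence with increments at most $w$ in absolute value extends to a function in $\mathcal F_\omega$ by linear interpolation.

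Let $\Phi$ be the standard normal distribution function, and put $q(u)=\Phi^{-1}(1-u)$. For $0<u\le1/4$, the ratio $q(u)/\sqrt{2\log(1/u)}$ lies in $[c,1]$. It tends to 1 as $u\to0$.

**Noise alone.** Let $\sigma>0$, $f=0$ and $\mu_k=k\gamma$. Give the first $M$ points the labels $1,\dots,M$. Draw the other labels independently and uniformly from $\{1,2\}$. The partition determines these labels, so the best probability of exact recovery is
$$(1-\beta)^{n-M}\le e^{-n\beta/2},\qquad\beta=\Phi\bigl(-\gamma/(2\sigma)\bigr).$$
Since $1-\delta\ge e^{-4\delta/3}$, success with probability $1-\delta$ requires $\beta\le8\delta/(3n)$. This last quantity is at most $1/6$. Therefore
$$\gamma^*\ge2\sigma\,q\bigl(8\delta/(3n)\bigr)\ge c\,\sigma\sqrt{\log(n/\delta)}. \tag{8}$$

**Two decompositions with nearby means.** Put
$$\theta=q(\delta)/\sqrt{2L},\qquad\tau=\max\bigl\{1,\ \min\{\theta H,\ n/M-2\}\bigr\},$$
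$$O=\{0\}\cup\{\pm w(\tau-2j+1):\ j\ge1,\ 2j-1<\tau\}.$$
The set $O$ has at most $\tau+2$ elements, with consecutive gaps at most $2w$. It has mean zero, diameter $2w(\tau-1)$, and sum of squares $2w^2\psi(\tau)$.

Divide the grid into consecutive nonempty blocks $I_0,\dots,I_M$. The blocks $I_0,I_1$ are singletons, each of $I_2,\dots,I_{M-1}$ has $|O|$ points, and $I_M$ contains the rest. This is possible because either $|O|=1$ or $M(\tau+2)\le n$.

Define a nondecreasing sequence $g$ as follows:

- $g=0$ on $I_0\cup I_1$, and $g$ is constant on $I_M$;
- on each of $I_2,\dots,I_{M-1}$, it runs through a translate of $O$;
- for $2\le k\le M$, it rises by $2w$ from the last point of $I_{k-1}$ to the first point of $I_k$.

Its increments are at most $2w$, and its final value is $\gamma_0=2w((M-2)\tau+1)$. Let $\bar g_k$ be its mean on $I_k$. Put $\nu_0=0$, $\nu_1=\nu_M=\gamma_0$, and $\nu_k=3k\gamma_0$ for the other $k$. Consider two decompositions:

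1. the contaminant is $-g/2$, and the level on $I_k$ is $\nu_k$;
2. the contaminant is $g/2$, and the level on $I_k$ is $\nu_k-\bar g_k$.

Each has exactly $M$ distinct levels, with gap $\gamma_0$. The block $I_M$ shares its level with $I_1$ in the first and with $I_0$ in the second, so the partitions differ.

The mean vectors differ by $g_i-\bar g_k$ at $i\in I_k$. Their squared distance is therefore $D^2=2(M-2)w^2\psi(\tau)$. If $\tau=1$, the data laws coincide, and any estimator fails with probability at least $1/2$ under one of them. Otherwise $\sigma>0$ and $\psi(\tau)\le\psi(\theta H)\le\theta^2\psi(H)$. Then (3) gives
$$D^2\le\frac{M-2}{M}\,4\sigma^2q(\delta)^2 .$$
Any test between the two laws has an error probability of at least $\Phi(-D/(2\sigma))>\delta$. In both cases,
$$\gamma^*\ge2w\bigl((M-2)\tau+1\bigr). \tag{9}$$

Since $\tau\ge1$, this proves $\gamma^*\ge2(M-1)w$. We also have $\tau\ge\min\{\theta H,n/(3M)\}$. Moreover $\Gamma\ge R$, by (4) and $\log(16/\delta)\le3L$. For $M\ge3$, (9) therefore gives $\gamma^*\ge c\min\{R,nw\}$. For $M=2$, the inequality of arithmetic and geometric means gives $R\le C(w+\sigma\sqrt L)$, so the same bound follows from (8) and (9). Combining it with (8) finishes the proof. ∎

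### A.3 Proof of Theorem 2

**Lower bound.** Eventually $n\ge2M$, and (8) gives $\gamma^*\ge(1-o(1))\sigma\sqrt{8\log n}$. It remains to treat the indices $n$ with $\Gamma\ge\sigma\sqrt{8\log n}$.

Along these indices, eventually $\sigma^2L\le\Gamma^2$, so (4) implies $\Gamma\le CM^2w$. Hence $M\to\infty$ under either hypothesis of the theorem. Also $H\le CM\le n/M-2$ eventually, so $\tau\ge\theta H$. Since $\theta\to1$, (9) gives $\gamma^*\ge(1-o(1))\Gamma$.

**Upper bound.** Fix $\eta\in(0,1)$. All $o(\cdot)$ terms below are uniform over the point cloud and the decomposition. The hypotheses and $\Gamma\ge2Mw$ imply
$$w+\sigma\sqrt{\log(M/\delta)}=o(\Theta). \tag{10}$$

We use two standard facts about a finite centered Gaussian family $(\xi_k)$ (Wainwright, 2019, Theorems 2.26 and 5.30).

- *Concentration.* If all variances are at most $v$, then $\max_k|\xi_k|$ exceeds its mean by more than $a>0$ with probability at most $e^{-a^2/(2v)}$.
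- *Sudakov's inequality.* If $K$ members have pairwise $L^2$ distances at least $a$, then $\mathbb E\max_k\xi_k\ge ca\sqrt{\log K}$.

*Step 1: one level difference.* Fix $k\ne\ell$, and let $P$ be the path in $T$ from $s_\ell$ to $s_k$. Its vertices are at most $\max(s_k,s_\ell)$. Initially they are all unmarked.

Make repeated passes along $P$, keeping the marks between passes. On arriving at an unmarked vertex $i$, jump to the last unmarked vertex $i'$ of $P$ with the same label, possibly $i'=i$. Record $y_{i'}-y_i$, mark both vertices, and step to the vertex after $i'$. On arriving at a marked vertex, step to the next one. A pass starts by arriving at $s_\ell$ and ends when there is no next vertex. Let $F_j$ be the sum of the records in pass $j$.

Each label causes at most one jump per pass, so a pass marks at most $2M$ vertices. Pass $j$ thus arrives at no more than $M$ unmarked vertices and $2M(j-1)$ marked ones. It takes at most $(2j-1)M$ steps. The levels cancel in each record, so telescoping along $P$ gives
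$$|\mathbb EF_j-(f_{s_k}-f_{s_\ell})|\le(2j-1)Mw.$$
Different passes record disjoint sets of observations. Hence the $F_j$ are independent, each with variance at most $2M\sigma^2$.

Put $\kappa_j=(H-2j+1)_+$ and $\alpha_j=\kappa_j/\sum_i\kappa_i$. Define the causal estimate
$$\widetilde\Delta_{k\ell}=y_{s_k}-y_{s_\ell}-\sum_j\alpha_jF_j,\qquad\widetilde\Delta_{kk}=0.$$
Only the first $n$ passes can record anything, so this takes polynomial time.

Let $A=\sum_j\alpha_j\kappa_j=\|\alpha\|_2\|\kappa\|_2$. The bias of $\sum_j\alpha_jF_j$ is at most $Mw(H-A)$. By (3), $Mw\|\kappa\|_2=2\sigma\sqrt{ML}$. Its standard deviation is therefore at most $\sigma\sqrt{2M}\|\alpha\|_2=MwA/\sqrt{2L}$. So with probability at least $1-2\delta^{1+\eta}$,
$$|\widetilde\Delta_{k\ell}-\Delta_{k\ell}|\le(1+\eta)\Gamma/2+|\varepsilon_{s_k}-\varepsilon_{s_\ell}|. \tag{11}$$

*Step 2: reduction to boundedly many pairs.* A union bound in (11) over all pairs would lose a factor $M^2$ in probability. We instead apply it to a bounded set of centers.

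Given a distance on classes and a radius, process $k=1,\dots,M$ in order. If an earlier center is within the radius of $k$, let $\pi(k)$ be the first such center. Otherwise make $k$ a center and put $\pi(k)=k$. We choose the distance in two cases, using the bound $\sigma\sqrt M\le\Gamma\sqrt{H/L}$, which follows from (3) and $\psi(H)\le H^3$.

If $H\le1/\eta$, use chained levels, the distance $d_{\mathcal T}$, and the radius $\eta^3M$. A closed walk of length $2(M-1)$ visits all of $\mathcal T$, so there are at most $2\eta^{-3}$ centers.

If $H>1/\eta$, use matched levels with $h=\lceil\eta H\rceil\le2\eta H$. Use the distance $\|Z_k-Z_\ell\|_{L^2}$ and the radius $\eta\Gamma/\sqrt L$.

In both cases $\pi(k)$ is computable in polynomial time from the labels up to $s_k$. Proposition 2, with its tail bounds integrated, gives
$$|b_k-b_{\pi(k)}|\le4\eta\Gamma,\qquad\operatorname{Var}(Z_k-Z_{\pi(k)})\le\frac{4\eta^2\Gamma^2}{L},\qquad\mathbb E\max_k|Z_k|\le\frac{C\Gamma}{\sqrt{\eta L}}.$$
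In the second case, Sudakov's inequality now bounds the number of centers by $\exp(C\eta^{-3})$. So in either case there are at most $K_\eta$ centers, where $K_\eta$ depends only on $\eta$.

Since $L\to\infty$, concentration gives, with probability at least $1-\delta^2$,
$$\max_k|Z_k-Z_{\pi(k)}|\le4\eta\Gamma+o(\Gamma). \tag{12}$$

Call $(z_{p(t)},z_t)$ the *type* of a vertex $t\ge2$ and of the edge above it. Call $t$ *novel* if no earlier vertex has its type. There are at most $M^2$ novel vertices, and they include $s_2,\dots,s_M$. Let $V$ consist of the root, the novel vertices, their parents, and the references $a(s_k)$ if these are used. This is a deterministic set of at most $3M^2$ vertices. By (10), with probability at least $1-\delta^2$,
$$\max_{i\in V}|\varepsilon_i|\le\sigma\sqrt{2\log(6M^2/\delta^2)}=o(\Theta). \tag{13}$$

Define the causal estimates
$$\widehat\Delta_{k\ell}=(u_k-u_{\pi(k)})+\widetilde\Delta_{\pi(k)\pi(\ell)}-(u_\ell-u_{\pi(\ell)}).$$
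If (12) and (13) hold, and (11) holds for all pairs of centers, then
$$\max_{k,\ell}|\widehat\Delta_{k\ell}-\Delta_{k\ell}|\le(1+33\eta)\Gamma/2+o(\Theta). \tag{14}$$

*Step 3: repeated types.* Put $r=(1+34\eta)\Theta/2$ and assume $\gamma>2r$. By (10), (13) and (14), condition (7) holds at every novel vertex for large $n$. We add a preliminary test to Sweep to handle the other vertices.

After labeling a novel vertex $t$ of type $(\ell,k)$, store $Y_{\ell k}=y_t-y_{p(t)}$. By (10) and (13), $Y_{\ell k}=\mu_k-\mu_\ell+o(\Theta)$.

Let $Q=\lceil1/\eta\rceil$. For $t\ge2$ and $1\le j\le Q$, let $t_j$ be the $j$th ancestor of $t$, or the root if there is no such ancestor. Let $\Sigma_{t,j}$ be the sum of the stored values for the types of the edges from $t_j$ down to $p(t)$. These values are available before $t$ is labeled. Put
$$J_t=y_t-\frac1Q\sum_{j=1}^Q(y_{t_j}+\Sigma_{t,j}).$$
Since $Q$ is fixed, (10) and (13) give
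$$J_t=\mu_{z_t}-\mu_{z_{p(t)}}+\Bigl(\varepsilon_t-\frac1Q\sum_{j:\,t_j\ne1}\varepsilon_{t_j}\Bigr)+o(\Theta).$$
The term in parentheses has variance at most $(1+\eta)\sigma^2$. With probability at least $1-\delta^2$, its absolute value is at most $\sigma\sqrt{2(1+\eta)\log(2n/\delta^2)}$ for all $t$. This bound is eventually at most $(1+\eta)\Theta/2$. Hence, for $\ell=z_{p(t)}$ and every stored type $(\ell,k)$,
$$|J_t-Y_{\ell k}-(\mu_{z_t}-\mu_k)|\le r. \tag{15}$$

The preliminary test gives $t$ the label $k$ if a stored type $(\ell,k)$ satisfies $|J_t-Y_{\ell k}|\le r$. If none does, we run the ordinary Sweep step.

Suppose the earlier labels are correct. By (15) and $\gamma>2r$, a stored type passes the test exactly when $k=z_t$. So a vertex that is not novel is labeled correctly by the test. A novel vertex reaches the ordinary step, where Lemma 1 applies. Induction gives exact recovery.

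The total failure probability is at most $2K_\eta^2\delta^{1+\eta}+3\delta^2$, which is eventually below $\delta$. Since $\eta$ was arbitrary, the theorem follows. ∎

## B Supplement to Section 3.1

### B.1 Proof of Lemma 1

By causality, the estimates used at vertex $t$ equal those computed from the true labels. By (7), the statistic $y_t-y_{p(t)}+\widehat\Delta_{\ell k}$ is within $r$ of $\mu_{z_t}-\mu_k$. Since $\gamma>2r$, a candidate $k$ passes exactly when $k=z_t$.

Suppose $z_t$ is not a candidate, and let $m$ labels be in use. If $m<M$, their class tree has diameter at most $M-2$, so all of them are candidates. Then $z_t=m+1$, which step 3 assigns. If $m=M$, at most one class is at distance $M-1$ from $\ell$. Then $z_t$ is the only label that is not a candidate, and step 3 again assigns it. ∎

### B.2 Proof of Proposition 2

We need an elementary maximal inequality for averages of tree-indexed sums. Much finer results for Gaussian sums on trees appear in Lifshits and Linde (2011).

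**Lemma 2.** *Let $\zeta_1,\dots,\zeta_m$ be independent, with $\mathbb Ee^{\lambda\zeta_k}\le e^{\lambda^2v/2}$ for all real $\lambda$. Let $N_0=0$ and*
$$N_k=\zeta_k+\sum_{\ell=0}^{k-1}P_{k\ell}N_\ell,$$
*where each $(P_{k\ell})_\ell$ is a deterministic probability vector. Then for $x>0$,*
$$\mathbb P\Bigl(\max_k|N_k|>\sqrt{2mvx}\Bigr)\le4e^{-x}.$$

*Proof.* We may assume $mv>0$. First fix a tree on $\{0,\dots,m\}$ rooted at 0. Let $W_k\ge0$ be the largest sum of the $\zeta_j$ along a downward path from $k$, excluding $k$ and allowing the empty path. Since $\cosh\ge1$,
$$\cosh(\lambda W_k)\le\prod_{j\text{ child of }k}\cosh\bigl(\lambda(\zeta_j+W_j)\bigr).$$
The factors are independent. Also $\zeta_j$ is independent of $W_j$, so the factor for $j$ has mean at most $e^{\lambda^2v/2}\,\mathbb E\cosh(\lambda W_j)$. Induction from the leaves gives $\mathbb E\cosh(\lambda W_0)\le e^{\lambda^2mv/2}$.

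Now choose the parent of each $k$ with law $(P_{k\ell})_\ell$, independently of everything else. Let $S_k$ be the sum of the $\zeta_j$ along the path from 0 to $k$. Induction on $k$ gives $N_k=\mathbb E[S_k\mid\zeta]$. Hence $0\le\max_{k\ge0}N_k\le\mathbb E[W_0\mid\zeta]$. By Jensen's inequality,
$$\mathbb E\cosh\Bigl(\lambda\max_{k\ge0}N_k\Bigr)\le e^{\lambda^2mv/2}.$$
Markov's inequality with $\lambda=a/(mv)$ gives $\mathbb P(\max_kN_k>a)\le2e^{-a^2/(2mv)}$. The same bound applies to $-\zeta$. ∎

**Part (a).** Sum over the classes $j\ne1$ on the path from 1 to $k$ in $\mathcal T$, and set
$$b_k=\sum_j(f_{s_j}-f_{p(s_j)}),\qquad Z_k=\sum_j\varepsilon_{s_j}-\sum_j\varepsilon_{p(s_j)}.$$
The formula for $u_k$ and the bound on $b_k-b_\ell$ follow by telescoping.

A simple path in $\mathcal T$ enters and leaves each class at most once, and the two noise terms from that class have opposite signs. So $Z_k-Z_\ell$ is a sum of at most $2d_{\mathcal T}(k,\ell)$ distinct noise variables with coefficients $\pm1$. This gives the variance bound.

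Lemma 2 applies directly to the first sum in $Z_k$, with $m\le M$ and $v=\sigma^2$. For the second sum, consider the distinct vertices $i\in\{p(s_j):j\ge2\}$ in increasing order. Put $B_i=\varepsilon_i$ if $z_i=1$, and $B_i=\varepsilon_i+B_{p(s_{z_i})}$ otherwise. Since $p(s_{z_i})<i$, Lemma 2 applies to $(B_i)$ with the same bounds on $m$ and $v$. For $k\ge2$, the second sum equals $B_{p(s_k)}$. Adding the two bounds proves (a).

**Part (b).** For an early vertex $i$, (5) gives
$$v_i-\mu_{z_i}=(f_i-f_{a(i)})+(\varepsilon_i-\varepsilon_{a(i)})+(\bar v_{z_{a(i)}}-\mu_{z_{a(i)}}). \tag{16}$$
Let $\beta_i=\mathbb Ev_i-\mu_{z_i}$. Let $U$ consist of all early vertices and all nonzero references, so that $|U|\le2Mh$. We show by induction on $i$ that
$$|\beta_i|\le w\,|U\cap(0,i]|. \tag{17}$$

Suppose $a(i)\ne0$. Every vertex below $a(i)$ on the tree path to $i$ is early or is already a reference. These vertices lie in $U\cap(a(i),i]$, so
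$$|f_i-f_{a(i)}|\le w\,|U\cap(a(i),i]|.$$
The mean of the last term in (16) is an average of values $\beta_j$ with $j<a(i)$, because $a(i)$ is late. By induction its absolute value is at most $w\,|U\cap(0,a(i)]|$. Adding the two bounds gives (17).

If $a(i)=0$, the whole path from the root to $i$ lies in $U$, and (17) follows from $f_1=0$. Thus $b_k=\beta_{s_k}$ satisfies $|b_k|\le2Mhw$.

For each class $k$ with a late vertex, put $N_k=\bar v_k-\mathbb E\bar v_k$. Averaging (16) over the early vertices $i$ of that class gives
$$N_k=\zeta_k+\frac1h\sum_iN_{z_{a(i)}},\qquad\zeta_k=\frac1h\sum_i(\varepsilon_i-\varepsilon_{a(i)}).$$
The nonzero references are distinct late vertices. Hence the $\zeta_k$ involve disjoint sets of noise variables, and they satisfy the hypothesis of Lemma 2 with $v=2\sigma^2/h$.

Order these classes by the position of their $h$th vertex. If $a(i)\ne0$, the $h$th vertex of class $z_{a(i)}$ precedes $a(i)$, which precedes $i$. So each $N_k$ refers only to $N_0=0$ and to classes earlier in this order. Lemma 2 now gives
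$$\mathbb P\Bigl(\max_k|N_k|>2\sigma\sqrt{Mx/h}\Bigr)\le4e^{-x}.$$
Taking $i=s_k$ in (16) and $Z_k=N_{z_{a(s_k)}}$ proves (b). ∎
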